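\documentclass[preprint,1p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\title{Inclusion--exclusion Schwarz methods for the $hp$-BEM: condition numbers close to one for the hypersingular operator in 3D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the $hp$ boundary element method for the Laplace hypersingular operator on Lipschitz polyhedral surfaces and screens, with shape regular meshes of flat triangles and a uniform degree $p$. The usual overlapping Schwarz preconditioner adds the solutions of vertex patch problems. We show that it becomes asymptotically exact if the edge patch solutions are subtracted and the element solutions are added back. With exact solvers and an additive coarse correction of degree $q\le p$, all eigenvalues of the preconditioned matrix lie within $Cq^{-\beta}$ of $1$. The constant $C$ and the (non-explicit) exponent $\beta>0$ are independent of the mesh size, $p$, and $q$. For sufficiently large $q$, conjugate gradients converge superlinearly on each fixed mesh, uniformly in $p$. On closed surfaces, the alternating signs are, up to scaling, the only fixed weights of the patch solutions for which the condition number tends to $1$ in this way.
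\end{abstract}

\maketitle

\section{Introduction}

High order Galerkin discretizations of the hypersingular integral equation produce dense and ill-conditioned matrices. Each step of an iterative solver requires a product with such a matrix, so it matters how small the condition number can be made by solving local problems.

F\"uhrer, Melenk, Praetorius, and Rieder \cite{fmpr} showed that a lowest order correction, together with one local problem per vertex patch, gives a condition number that is bounded uniformly in $h$ and $p$. Their patches cover an interior triangle three times. Two vertex patches intersect in an edge patch, and three intersect in a triangle. In the present work we ask what happens if this multiple counting is corrected by the inclusion--exclusion principle.

The answer is that the preconditioner turns into an approximate inverse of any prescribed relative accuracy. Let $A$ be the Galerkin matrix for the space $\V^p$ of continuous piecewise polynomials of degree $p$ on a shape regular mesh of flat triangles. For a vertex, edge, or triangle $f$, let $\V^p_f$ be the subspace of functions supported by the patch of $f$, and write $A^{-1}[\mathbb W]$ for the exact solver on a subspace $\mathbb W$. We prove that, for $1\le q\le p$, the matrix
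\begin{align}\label{eq:Z}
Z_{p,q}:=A^{-1}[\V^q]+\sum_{f}(-1)^{\dim f}\Big(A^{-1}[\V^p_f]-A^{-1}[\V^q_f]\Big)
\end{align}
satisfies
\begin{align}\label{eq:main}
(1-Cq^{-\beta})\,A^{-1}\le Z_{p,q}\le(1+Cq^{-\beta})\,A^{-1},
\end{align}
where $C,\beta>0$ depend only on the continuous problem and the shape regularity. Hence, for every $\varepsilon>0$, one fixed coarse degree $q$ gives $\kappa(Z_{p,q}A)\le1+\varepsilon$ for all $p\ge q$ and all locally refined meshes of the given shape regularity. Inner iterations would bring any uniform preconditioner to this accuracy, but they need further products with $A$. Formula \eqref{eq:Z} needs none, and all of its subproblems can be solved in parallel. It shows that $A^{-1}$ is, up to a small relative error, the sum of an inverse of fixed degree and a matrix that couples only unknowns of a common vertex patch. The signs are essential: on a closed surface, positively weighted exact patch solvers leave a condition number of at least $3$ as $p\to\infty$, however large the fixed coarse degree is.

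Vertex patch methods for the $p$-version go back to \cite{pavarino} for tensor product finite elements. They were carried over to the hypersingular operator in \cite{heuer} and to simplicial finite elements in \cite{smpz}. The stable decomposition and the interpolation result behind \cite{fmpr} are proved in \cite{kmr1,kmr2}; see also \cite{fw}. More recent finite element work addresses the cost of the patch problems \cite{bf} and variable degrees and coefficients \cite{lz}. The condition number bounds in this line of work are constants that are not claimed to approach $1$. The same holds for operator preconditioning \cite{sw} on polyhedra, where the double layer operator in the Calder\'on identity is not compact.

Multiple counting is commonly treated by weighting the local solutions with a partition of unity, as in \cite{cs,hsf}. For finite elements, combining this with a multiplicative coarse correction built from local eigenfunctions gives arbitrarily small contraction factors \cite{sms}. Formula \eqref{eq:Z} involves neither a partition of unity nor eigenvalue problems. Alternating sums of Galerkin projections are known from the sparse grid combination technique \cite{gsz,hgc}, which is exact when the projections commute. A related exact formula holds for matrices whose inverse has a chordal sparsity pattern \cite{lauritzen}. Neither structure is available here, and we are not aware of an earlier estimate of the form \eqref{eq:main}.

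The proof rests on a cancellation. Near a vertex $z$, the terms of the alternating sum come in pairs, and the difference within each pair solves a homogeneous discrete equation. We show that such functions are slightly smoother than $H^{1/2}$ inside the patch of $z$, uniformly in $p$. The classical route to interior regularity is closed, because the product of a cut-off function and a polynomial of degree $p$ need not be close to a polynomial of degree $p$. Instead, we prove a weighted variant of the interpolation result of \cite{kmr2} and apply the perturbation argument of Meyers and \v{S}ne\u{\i}berg \cite{meyers,sneiberg}. This is why $\beta$ is not explicit.

Section~\ref{sec:model} fixes the setting. Section~\ref{sec:tools} contains local estimates for $\widetilde H^{1/2}(\Gamma)$ and the hypersingular operator, and Section~\ref{sec:regularity} proves the interior regularity. The main results are in Section~\ref{sec:main}: the analysis of the alternating sum (Theorem~\ref{thm:compact}), the estimate \eqref{eq:main} (Theorem~\ref{thm:main}), superlinear convergence (Corollary~\ref{cor:cg}), and the lower bounds for other weights (Theorem~\ref{thm:weights}).

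Throughout, $\|\cdot\|_\omega$ is the $L^2(\omega)$-norm and $\nabla$ is the surface gradient. Unless stated otherwise, the constants hidden in $\lesssim$ and $\sim$ depend only on the \emph{data}, by which we mean $\Omega$, $\Gamma$, the stabilization parameter $\alpha$, and the shape regularity constant $\gamma$.

\section{$hp$-discretization and patch spaces}\label{sec:model}

\subsection{The hypersingular operator}

Let $\partial\Omega$ be the boundary of a bounded Lipschitz polyhedron in $\R^3$, and assume that it is connected. We take either $\Gamma=\partial\Omega$ or a screen, that is, a connected open polygonal subset $\Gamma$ arising from a Lipschitz dissection of $\partial\Omega$ \cite{mclean}. Functions on $\Gamma$ are extended by zero. The Lipschitz assumptions have the following standard consequences for balls of radius $0<r\le\diam\Omega$:
\begin{align}\label{eq:balls}
\begin{aligned}
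|B_r(x)\cap\partial\Omega|&\sim r^2 &&\text{for } x\in\partial\Omega,\\
|B_r(x)\cap\Gamma|&\sim r^2 &&\text{for } x\in\overline\Gamma,\\
|B_r(x)\cap(\partial\Omega\setminus\Gamma)|&\sim r^2 &&\text{for } x\in\partial\Gamma .
\end{aligned}
\end{align}
Moreover, any $x,y\in\overline\Gamma$ are joined by a polygonal path in $\overline\Gamma$ of length $\lesssim|x-y|$.

The hypersingular operator and its stabilized version are
\[
Du(x):=-\partial_{n_x}\int_{\partial\Omega}\partial_{n_y}\frac{1}{4\pi|x-y|}\,u(y)\,ds_y,
\qquad \widetilde Du:=Du+\alpha^2\langle u,1\rangle_\Gamma ,
\]
with $\alpha>0$ if $\Gamma=\partial\Omega$ and $\alpha=0$ for a screen. On $\HH:=\widetilde H^{1/2}(\Gamma)$, the form $a(u,v):=\langle\widetilde Du,v\rangle_\Gamma$ is a scalar product, and
\begin{align}\label{eq:elliptic}
\|u\|_a^2:=a(u,u)\sim\|u\|_\Gamma^2+\int_{\partial\Omega}\int_{\partial\Omega}\frac{|u(x)-u(y)|^2}{|x-y|^3}\,ds_y\,ds_x .
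\end{align}
We also use that $D$ annihilates the constants on $\partial\Omega$ and that, for $v\in H^1(\partial\Omega)$,
\begin{align}
\|Dv\|_{\partial\Omega}&\lesssim\|v\|_{H^1(\partial\Omega)},\label{eq:H1L2}\\
|Dv(x)|&\lesssim\int_{\partial\Omega}\frac{|v(y)|}{|x-y|^3}\,ds_y\qquad\text{for a.e. }x\notin\operatorname{supp}v .\label{eq:kernel}
\end{align}
See \cite{mclean,verchota} or the summary in \cite[Section~2]{affkmp}. Orthogonality and operator norms on $\HH$ always refer to $a$. As usual, $\widetilde H^1(\omega)$ denotes the functions on $\omega$ whose zero extension belongs to $H^1(\partial\Omega)$.

\subsection{Discretization}

Let $\T$ be a conforming mesh of $\Gamma$ consisting of flat triangles with $\diam(K)^2\le\gamma|K|$, and set $h|_K:=\diam K$. For $p\ge1$, let $\V^p=\widetilde S^p(\T)$ be the space of continuous piecewise polynomials of degree at most $p$ that vanish on $\partial\Gamma$.

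We write $\F$ for the set of all \emph{faces} of $\T$, meaning vertices, edges, and triangles. It includes the vertices and edges on $\partial\Gamma$. In the expressions $z\in f$, $g\subseteq f$, and $\#f=\dim f+1$, a face is identified with its set of vertices, and we abbreviate $fz:=f\cup\{z\}$. The patch $\omega_f$ is the interior of the union of the triangles containing $f$, and $h_f:=\diam\omega_f$. Each patch has a bounded number of triangles, and $h\sim h_f$ on $\omega_f$. We define
\[
\V^p_f:=\{v\in\V^p:\ \operatorname{supp}v\subseteq\overline{\omega_f}\},\qquad \V^p_\emptyset:=\V^p .
\]
The orthogonal projections of $\HH$ onto these spaces are denoted by $P^p_f$ and $P^p=P^p_\emptyset$.

For every vertex $z$, including those on $\partial\Gamma$, let $\lambda_z$ be the hat function on $\overline\Gamma$, and put
\[
d_z:=h_z\lambda_z,\qquad
\mathcal L_z:=\{f\in\F\cup\{\emptyset\}:\ z\notin f,\ fz\in\F\}.
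\]
Then $\sum_z\lambda_z=1$ and $\sum_zd_z\sim h$. Since $|\nabla d_z|\lesssim1$, the function $d_z$ is Lipschitz continuous on $\overline\Gamma$ with respect to the Euclidean distance, with a constant $L\ge1$ that depends only on the data.

\section{Local estimates in $\widetilde H^{1/2}(\Gamma)$}\label{sec:tools}

\subsection{Localization of the norm}

For $u\in\HH$, $x\in\partial\Omega$, and $\omega\subseteq\partial\Omega$, we set
\[
G_u(x)^2:=\|u\|^2_\Gamma+\int_{\partial\Omega}\frac{|u(x)-u(y)|^2}{|x-y|^3}\,ds_y,
\qquad [u]_\omega:=\|G_u\|_\omega .
\]
The quantity $[\cdot]_\omega$ satisfies the triangle inequality, and \eqref{eq:elliptic} gives
\begin{align}\label{eq:Gsum}
\sum_z[u]_{\omega_z}^2=3[u]_\Gamma^2\lesssim\|u\|_a^2 .
\end{align}
Let $v_f\in\HH$ be supported in $\overline{\omega_f}$ for $f\in\F$. A triangle has seven faces, so for almost all $x,y$ at most $14$ of the differences $v_f(x)-v_f(y)$ are nonzero. By \eqref{eq:elliptic}, this yields the first of the estimates
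\begin{align}\label{eq:overlap}
\Big\|\sum_{f\in\F}v_f\Big\|_a^2\lesssim\sum_{f\in\F}\|v_f\|_a^2,
\qquad\quad \sum_{f\in\F}\|P_f^pu\|_a^2\lesssim\|u\|_a^2 .
\end{align}
The second follows from the first, since its left-hand side equals $a(u,\sum_fP^p_fu)$.

We say that $u$ \emph{vanishes beyond} an edge $\mathcal E$ if $\mathcal E\subset\partial\Gamma$ or if $u=0$ on one of the triangles containing $\mathcal E$.

\begin{lemma}\label{lem:pointwise}
Let $u\in\HH$.
\begin{enumerate}[(i)]
\item For $x,x'\in\partial\Omega$ we have $|u(x)-u(x')|\lesssim|x-x'|^{1/2}\big(G_u(x)+G_u(x')\big)$.
\item If $z$ is a vertex and $u$ vanishes beyond an edge $\mathcal E\subset\overline{\omega_z}$, then $|u(x)|\lesssim\dist(x,\mathcal E)^{1/2}G_u(x)$ for a.e.\ $x\in\omega_z$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $r:=|x-x'|$ and average the inequality
$|u(x)-u(x')|^2\le2|u(x)-u(y)|^2+2|u(x')-u(y)|^2$ over $y\in B_r(x)\cap\partial\Omega$. This set has area $\sim r^2$, and $|x-y|,|x'-y|\le2r$ on it.

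For (ii), let $x_0\in\mathcal E$ be closest to $x$, and let $r:=|x-x_0|\le h_z$. By \eqref{eq:balls} or by shape regularity, $u$ vanishes on a subset of $B_r(x_0)\cap\partial\Omega$ of area $\gtrsim r^2$. Hence $G_u(x)^2\gtrsim|u(x)|^2r^2(2r)^{-3}$.
\end{proof}

\subsection{A weighted estimate for the hypersingular operator}

The next lemma is a variant of \cite[Theorem~3.1]{affkmp}. Our weight degenerates at the edges opposite $z$, and our right-hand side is local. The splitting into near and far field is taken from that paper.

\begin{lemma}\label{lem:inverse}
For every vertex $z$ and every $v\in\widetilde H^1(\Gamma)$,
\[
\|d_z^{1/2}\widetilde Dv\|_{\omega_z}\lesssim\|d_z^{1/2}\nabla v\|_{\omega_z}+[v]_{\omega_z}.
\]
\end{lemma}

\begin{proof}
The stabilization term is bounded pointwise by $C\|v\|_\Gamma\le CG_v$, so it suffices to treat $D$. For $x\in\omega_z$ let $r(x):=d_z(x)/(6L)$. Then $\frac12d_z(x)\le d_z\le\frac32d_z(x)$ on $B_{3r(x)}(x)\cap\Gamma$. By Vitali's lemma, $\omega_z$ is covered by countably many balls $B_j=B_{r(x_j)}(x_j)$ such that the concentric balls $\frac15B_j$ are disjoint. Balls $3B_j$ that meet in a point of $\Gamma$ have comparable radii. Hence the sets $3B_j\cap\Gamma\subset\overline{\omega_z}$ have bounded overlap, and it is enough to prove, for each of the balls $B=B_r(x_0)$, that
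\begin{align}\label{eq:ballest}
r\|Dv\|_{B\cap\Gamma}^2\lesssim r\|\nabla v\|^2_{3B\cap\Gamma}+[v]_{B\cap\Gamma}^2 .
\end{align}
Let $\overline v$ be the mean of $v$ over $B\cap\Gamma$. We have $|x-y|\le r+|y-x_0|$ for $x\in B$, so Jensen's inequality and \eqref{eq:balls} give
\begin{align}\label{eq:tail}
\int_{\partial\Omega}\frac{|v(y)-\overline v|^2}{(r+|y-x_0|)^3}\,ds_y\lesssim r^{-2}[v]^2_{B\cap\Gamma}.
\end{align}
In particular, $\|v-\overline v\|^2_{3B\cap\partial\Omega}\lesssim r[v]^2_{B\cap\Gamma}$. Choose $\chi\in C_0^\infty(3B)$ with $0\le\chi\le1$, $\chi=1$ on $2B$, and $|\nabla\chi|\lesssim r^{-1}$. Then $Dv=D(\chi(v-\overline v))+D((1-\chi)(v-\overline v))$. By \eqref{eq:H1L2}, the first term satisfies
\[
r\|D(\chi(v-\overline v))\|^2_{\partial\Omega}\lesssim r\|\nabla v\|^2_{3B\cap\Gamma}+r^{-1}\|v-\overline v\|^2_{3B\cap\partial\Omega},
\]
which is bounded by the right-hand side of \eqref{eq:ballest}. For the second term we use \eqref{eq:kernel}, the Cauchy--Schwarz inequality, \eqref{eq:tail}, and $\int_{\partial\Omega}(r+|y-x_0|)^{-3}ds_y\lesssim r^{-1}$. On $B\cap\Gamma$ they give
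\[
|D((1-\chi)(v-\overline v))|\lesssim\int_{\partial\Omega}\frac{|v(y)-\overline v|}{(r+|y-x_0|)^3}\,ds_y\lesssim r^{-3/2}[v]_{B\cap\Gamma}.
\]
Squaring and integrating proves \eqref{eq:ballest}.
\end{proof}

\subsection{Regularity in Hilbert scales}

Let $X_1\subseteq X_0$ be Hilbert spaces with dense inclusion and $\|\cdot\|_0\le\|\cdot\|_1$. Let $\Lambda\ge I$ be the self-adjoint operator in $X_0$ with domain $X_1$ and $\|\Lambda v\|_0=\|v\|_1$. The norms $\|v\|_\theta:=\|\Lambda^\theta v\|_0$ define a scale $X_\theta$ in which the interpolation theorem for linear operators holds with constant $1$. We have
\begin{align}\label{eq:K}
\|v\|_{1/2}^2\sim\int_0^1\inf_{v'\in X_1}\big(\tau^{-2}\|v-v'\|_0^2+\|v'\|_1^2\big)\,d\tau
\end{align}
with absolute constants. Indeed, a spectral value $\mu\ge1$ enters the right-hand side with the factor $\int_0^1\mu^2(1+\tau^2\mu^2)^{-1}d\tau=\mu\arctan\mu$.

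The following is the form of the argument of \cite{meyers,sneiberg} that we need.

\begin{lemma}\label{lem:meyers}
Let $b$ be a symmetric bilinear form on $X_1$, and let $0<m\le M$ be such that
\begin{align}\label{eq:meyershyp}
|b(v,v')|\le M\|v\|_1\|v'\|_0,\qquad b(v,v)\ge m\|v\|_{1/2}^2\qquad\forall v,v'\in X_1 .
\end{align}
Then $b(v,v)\le M\|v\|^2_{1/2}$, so that $b$ extends to $X_{1/2}$. Moreover, there is $\delta\in(0,1/2)$, depending only on $M/m$, with the following property. Suppose that $v\in X_{1/2}$ satisfies $|b(v,v')|\le F\|v'\|_0$ for all $v'\in X_1$. Then, for each $\tau\in(0,1]$, there is a splitting $v=v^\sharp+v^\flat$ with
\[
\|v^\sharp\|_{1/2}+\tau^{1/2}\|v^\flat\|_1\le4\tau^\delta F/m .
\]
\end{lemma}

\begin{proof}
Define $\mathcal B:X_1\to X_0$ by $(\mathcal Bv,v')_0=b(v,v')$. Then $\|\mathcal Bv\|_0\le M\|v\|_1$ and, by symmetry, $\|\mathcal Bv\|_{-1}\le M\|v\|_0$. Interpolation gives $\|\mathcal Bv\|_{-1/2}\le M\|v\|_{1/2}$, which is the first claim.

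The operator $N:=I-M^{-1}\Lambda^{-1}\mathcal B$ satisfies $(Nv,v')_{1/2}=(v,v')_{1/2}-b(v,v')/M$. Its norm is therefore at most $1-m/M$ on $X_{1/2}$, and it is at most $2$ on $X_1$. For small $\delta>0$, its norm on $X_{1/2+\delta}$ is at most
\[
(1-m/M)^{1-2\delta}\,2^{2\delta}\le1-m/(2M).
\]
Write $b(v,\cdot)=(\phi,\cdot)_0$ with $\|\phi\|_0\le F$. Then $v=Nv+M^{-1}\Lambda^{-1}\phi$ and $\|\Lambda^{-1}\phi\|_{1/2+\delta}\le F$. The Neumann series yields $\|v\|_{1/2+\delta}\le2F/m$. Take for $v^\flat$ the spectral component of $v$ that belongs to $[1,1/\tau]$.
\end{proof}

We will apply Lemma~\ref{lem:meyers} to two families of scales, in both cases with $m\sim M\sim1$. From now on, $\delta$ denotes the smaller of the two resulting exponents. It depends only on the data.

\subsection{Approximation on patches}

\begin{lemma}\label{lem:patch}
Let $f\in\F$, let $z$ be a vertex, and let $1\le q\le p$. For $v\in\widetilde H^1(\omega_f)$ and $u\in\widetilde H^1(\Gamma)$,
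\begin{align}
h_f^{-1/2}\|v\|_{\omega_f}+\|\lambda_zv\|_a&\lesssim\|v\|_a,\label{eq:mult}\\
\|v-P^q_fv\|_a&\lesssim(h_f/q)^{1/2}\|\nabla v\|_{\omega_f},\label{eq:locapprox}\\
\|u-P^qu\|_a&\lesssim q^{-1/2}\|h^{1/2}\nabla u\|_\Gamma,\label{eq:globapprox}\\
\|(P^p_f-P^q_f)u\|_a&\lesssim q^{-\delta}h_f^{1/2}\|\widetilde Du\|_{\omega_f}.\label{eq:patchconv}
\end{align}
\end{lemma}

\begin{proof}
\emph{1.~step:} Let $X_0:=L^2(\omega_f)$ and $X_1:=\widetilde H^1(\omega_f)$, with
\[
\|v\|_0^2:=h_f^{-1}\|v\|_{\omega_f}^2,\qquad\|v\|_1^2:=\|v\|_0^2+h_f\|\nabla v\|_{\omega_f}^2 .
\]
We claim that $a$ satisfies \eqref{eq:meyershyp} with $m\sim M\sim1$. The upper bound follows from \eqref{eq:H1L2}.

For the lower bound, choose a piecewise affine homeomorphism $\Phi:\widehat\omega\to\omega_f$, where $\widehat\omega$ belongs to a finite list of triangulated convex polygons. The Lipschitz constant of $\Phi$ is $\lesssim h_f$, and its area element is $\sim h_f^2$. Let $\widehat v:=v\circ\Phi$. Scaling and the classical description of $[L^2(\widehat\omega),H^1_0(\widehat\omega)]_{1/2}=H^{1/2}_{00}(\widehat\omega)$, see \cite{mclean,tartar}, give
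\[
\|v\|_{1/2}^2\lesssim h_f\int_{\widehat\omega}\int_{\widehat\omega}\frac{|\widehat v(\xi)-\widehat v(\eta)|^2}{|\xi-\eta|^3}\,d\eta\,d\xi
+h_f\int_{\widehat\omega}\frac{|\widehat v(\xi)|^2}{\dist(\xi,\partial\widehat\omega)}\,d\xi .
\]
The first term is $\lesssim[v]^2_{\omega_f}$ by a change of variables. So is the second, by Lemma~\ref{lem:pointwise}(ii), because $v$ vanishes beyond each edge of $\partial\omega_f$. This proves the claim. In particular, $\|\cdot\|_{1/2}\sim\|\cdot\|_a$, and $X_{1/2}$ is the closure of $X_1$ in $\HH$.

\emph{2.~step:} Multiplication by $\lambda_z$ is uniformly bounded on $X_0$ and $X_1$, hence on $X_{1/2}$. Together with $\|v\|_0\le\|v\|_{1/2}$, this is \eqref{eq:mult}. By \cite{melenk}, every $\widehat v\in H^1_0(\widehat\omega)$ has a piecewise polynomial approximation $\widehat v_q\in H^1_0(\widehat\omega)$ of degree $q$ with
\[
q\|\widehat v-\widehat v_q\|_{\widehat\omega}+\|\nabla(\widehat v-\widehat v_q)\|_{\widehat\omega}\lesssim\|\nabla\widehat v\|_{\widehat\omega}.
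\]
Scaling and $\|\cdot\|_a^2\lesssim\|\cdot\|_1\|\cdot\|_0$ yield \eqref{eq:locapprox}.

\emph{3.~step:} Let $\overline u_z$ be the mean of $u$ over $\omega_z$ if $z\notin\partial\Gamma$, and let $\overline u_z:=0$ otherwise. The functions $u_z:=\lambda_z(u-\overline u_z)\in\widetilde H^1(\omega_z)$ satisfy $\|\nabla u_z\|_{\omega_z}\lesssim\|\nabla u\|_{\omega_z}$ by the Poincar\'e and Friedrichs inequalities. Since $u-\sum_zu_z\in\V^1$, we obtain \eqref{eq:globapprox} from \eqref{eq:locapprox} and \eqref{eq:overlap}.

\emph{4.~step:} Let $v$ be the $a$-orthogonal projection of $u$ onto $X_{1/2}$. Lemma~\ref{lem:meyers} applies to $v$ with $F=h_f^{1/2}\|\widetilde Du\|_{\omega_f}$ and $\tau=1/q$. Since $(P^p_f-P^q_f)u=P^p_f(v-P^q_fv)$, estimate \eqref{eq:locapprox} gives
\[
\|(P^p_f-P^q_f)u\|_a\lesssim\|v^\sharp\|_{1/2}+q^{-1/2}\|v^\flat\|_1\lesssim q^{-\delta}F.\qedhere
\]
\end{proof}

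\section{Interior regularity of discrete solutions}\label{sec:regularity}

We now apply Lemma~\ref{lem:meyers} to spaces of piecewise polynomials. To verify its hypotheses uniformly in $p$, we need competitors in \eqref{eq:K} that are again piecewise polynomials of degree $p$.

\subsection{Smoothing on the reference triangle}

Let $\widehat K:=\operatorname{conv}\{(0,0),(1,0),(0,1)\}$ and $\lambda(x):=1-x_1-x_2$. We average over a region of size $\tau\lambda(x)$. Zero boundary values are retained by dividing by the corresponding coordinate before averaging. This device is due to Mu\~noz-Sola \cite{munoz}; see also \cite{kmr2}.

\begin{lemma}\label{lem:ref}
Let $\mathcal I\subseteq\{1,2\}$, and let $\varphi$ be a polynomial of degree at most $p$ that vanishes on $\{x_i=0\}$ for $i\in\mathcal I$. Then there are polynomials $S_\tau\varphi$, depending continuously on $\tau\in(0,1]$, that have the same two properties, agree with $\varphi$ on $\{\lambda=0\}$, and satisfy
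\begin{multline*}
\int_0^1\Big(\tau^{-2}\|\lambda^{-1/2}(\varphi-S_\tau\varphi)\|^2_{\widehat K}+\|\lambda^{1/2}\nabla S_\tau\varphi\|^2_{\widehat K}\Big)\,d\tau\\
\le C\int_{\widehat K}\int_{\widehat K}\frac{|\varphi(\xi)-\varphi(x)|^2}{|\xi-x|^3}\,d\xi\,dx+C\sum_{i\in\mathcal I}\int_{\widehat K}\frac{|\varphi(x)|^2}{x_i}\,dx
\end{multline*}
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $Y:=(1/8,1/4)^2$, and fix $0\le\rho\in C_0^\infty(Y)$ with integral $1$. Abbreviate $t:=\tau\lambda(x)$. For $x\in\widehat K$ and $y\in Y$ we have $x+ty\in\widehat K$. Define
\[
S_\tau\varphi(x):=\int_Y\rho(y)\,\psi(x,y)\,\varphi(x+ty)\,dy,\qquad
\psi(x,y):=\prod_{i\in\mathcal I}\frac{x_i}{x_i+ty_i}.
\]
If $\varphi=\varphi_0\prod_{i\in\mathcal I}x_i$, then $S_\tau\varphi(x)=\prod_{i\in\mathcal I}x_i\int_Y\rho(y)\varphi_0(x+\tau\lambda(x)y)\,dy$. The argument of $\varphi_0$ is affine in $x$, so the algebraic assertions follow.

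Fix an interior point $x$ of $\widehat K$. Since $x_i+ty_i\sim x_i+t$, we have $0\le\psi\le1$ and
\[
1-\psi\lesssim\sum_{i\in\mathcal I}\frac t{x_i+t},\qquad
|\nabla_x\psi|\lesssim\sum_{i\in\mathcal I}\frac1{x_i+t},\qquad|\nabla_y\psi|\lesssim1 .
\]
Here $\nabla_x$ includes the dependence of $t$ on $x$. Put $\Delta(y):=\varphi(x+ty)-\varphi(x)$. Then
\begin{align*}
S_\tau\varphi(x)-\varphi(x)&=\int_Y\rho\psi\Delta\,dy-\varphi(x)\int_Y\rho(1-\psi)\,dy,\\
\partial_{x_j}S_\tau\varphi(x)&=\int_Y\rho\,(\partial_{x_j}\psi)\,(\Delta+\varphi(x))\,dy
+\frac1t\int_Y\rho\psi\,(\partial_{y_j}\Delta-\tau y\cdot\nabla_y\Delta)\,dy .
\end{align*}
Integrating by parts in the last term, we arrive at
\[
t^{-2}|\varphi(x)-S_\tau\varphi(x)|^2+|\nabla S_\tau\varphi(x)|^2
\lesssim t^{-4}\int_{x+tY}|\varphi(\xi)-\varphi(x)|^2d\xi+\sum_{i\in\mathcal I}\frac{|\varphi(x)|^2}{(x_i+t)^2}.
\]
Integrate this inequality with respect to $dt=\lambda(x)\,d\tau$ and then over $x\in\widehat K$. The left-hand side becomes the quantity to be estimated. On the right-hand side, $\xi\in x+tY$ implies $\xi\in\widehat K$ and $t\ge|\xi-x|$. The identities $\int_{s}^\infty t^{-4}dt=s^{-3}/3$ and $\int_0^\infty(x_i+t)^{-2}dt=1/x_i$ conclude the proof.
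\end{proof}

\subsection{Smoothing on patches}

Continuity between the triangles of a patch is expressed by two subspaces of a finite dimensional space. A basis adapted to both of them reduces matters to Lemma~\ref{lem:ref}.

\begin{lemma}\label{lem:smooth}
Let $z$ be a vertex, $f\in\mathcal L_z$, and $u\in\V^p_f$. There are functions $L_\tau u$, depending continuously on $\tau\in(0,1]$, such that $u-L_\tau u\in\V^p_{fz}$ and
\begin{align}\label{eq:smooth}
\int_0^1\Big(\tau^{-2}\|d_z^{-1/2}(u-L_\tau u)\|_{\omega_z}^2+\|d_z^{1/2}\nabla L_\tau u\|^2_{\omega_z}\Big)\,d\tau\lesssim[u]^2_{\omega_z}.
\end{align}
\end{lemma}

\begin{proof}
\emph{1.~step:} Let $\mathcal J$ be the set of ordered pairs $(b,c)$ of vertices for which $\{z,b,c\}$ is a triangle of the patch $\omega_{fz}$. Each triangle occurs twice. For $x\in\widehat K$, set
\[
\pi_{bc}(x):=z+x_1(b-z)+x_2(c-z),\qquad\mathbf u(x):=\big(u(\pi_{bc}(x))\big)_{(b,c)\in\mathcal J}\in\R^{\mathcal J}.
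\]
Note that $d_z\circ\pi_{bc}=h_z\lambda$. Call a vertex $b$ \emph{terminal} if the edge $\{z,b\}$ belongs to exactly one triangle of $\omega_{fz}$. Such an edge lies in $\partial\Gamma$, or its other triangle does not contain $f$. In both cases $u$ vanishes on and beyond it. Define
\begin{align*}
W_1&:=\{\xi\in\R^{\mathcal J}:\ \xi_{bc}\text{ depends only on $c$ and is zero if $c$ is terminal}\},\\
W_2&:=\{\xi\in\R^{\mathcal J}:\ \xi_{bc}\text{ depends only on $b$ and is zero if $b$ is terminal}\}.
\end{align*}
We call an $\R^{\mathcal J}$-valued polynomial \emph{admissible} if it takes values in $W_i$ on $\{x_i=0\}$ for $i=1,2$. Thus $\mathbf u$ is admissible.

Conversely, an admissible $\mathbf v$ defines a piecewise polynomial $\mathcal R\mathbf v$ on $\omega_{fz}$ by
\[
(\mathcal R\mathbf v)(\pi_{bc}(x)):=\tfrac12\big(v_{bc}(x_1,x_2)+v_{cb}(x_2,x_1)\big).
\]
Both orderings of $b,c$ give the same function on the triangle. Its trace on the edge $\{z,b\}$ is $\frac12(v_{bc}(x_1,0)+v_{cb}(0,x_1))$. This does not depend on $c$, and it is zero if $b$ is terminal. Hence $\mathcal R\mathbf v$ is continuous. Clearly $\mathcal R\mathbf u=u$. If $\mathbf v$ has degree at most $p$ and also vanishes on $\{\lambda=0\}$, then $\mathcal R\mathbf v$ vanishes on $\partial\omega_{fz}$, and its zero extension belongs to $\V^p_{fz}$.

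\emph{2.~step:} Extend a basis of $W_1\cap W_2$ to bases of $W_1$ and of $W_2$, and extend their union to a basis $(\mathbf e_k)$ of $\R^{\mathcal J}$. Up to relabeling, only finitely many triples $(\mathcal J,W_1,W_2)$ occur, and we fix one such basis for each. Write $\mathbf u=\sum_k\varphi_k\mathbf e_k$ and $\mathcal I_k:=\{i:\mathbf e_k\notin W_i\}$. A polynomial is admissible if and only if, for all $k$, its $k$-th coordinate vanishes on $\{x_i=0\}$ for $i\in\mathcal I_k$. Furthermore,
\begin{align}\label{eq:coord}
|\varphi_k(x)|\lesssim\dist(\mathbf u(x),W_i)\qquad\text{for }i\in\mathcal I_k .
\end{align}
Apply Lemma~\ref{lem:ref} to $\varphi_k$ with $\mathcal I=\mathcal I_k$. Set $L_\tau u:=\mathcal R\sum_k(S_\tau\varphi_k)\mathbf e_k$ on $\omega_{fz}$ and $L_\tau u:=u$ elsewhere. By the first step, $u-L_\tau u\in\V^p_{fz}$. On $\omega_z\setminus\omega_{fz}$, both $u$ and $L_\tau u$ vanish. Lemma~\ref{lem:ref}, \eqref{eq:coord}, and scaling therefore bound the left-hand side of \eqref{eq:smooth} by a constant times
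\[
h_z\int_{\widehat K}\int_{\widehat K}\frac{|\mathbf u(\xi)-\mathbf u(x)|^2}{|\xi-x|^3}\,d\xi\,dx
+h_z\sum_{i=1}^2\int_{\widehat K}\frac{\dist(\mathbf u(x),W_i)^2}{x_i}\,dx .
\]

\emph{3.~step:} The first term is $\lesssim[u]^2_{\omega_z}$ by a change of variables. The distance of $\mathbf u(x)$ from $W_2$ is controlled by the differences $|u(\pi_{bc}(x))-u(\pi_{bc'}(x))|$ and by the values $|u(\pi_{bc}(x))|$ with terminal $b$. Both $|\pi_{bc}(x)-\pi_{bc'}(x)|$ and the distance of $\pi_{bc}(x)$ from the edge $\{z,b\}$ are at most $h_zx_2$. Lemma~\ref{lem:pointwise} thus gives
\[
\dist(\mathbf u(x),W_2)^2\lesssim h_zx_2\sum_{(b,c)\in\mathcal J}G_u(\pi_{bc}(x))^2 .
\]
The same holds with $W_1$ and $x_1$. The area element of $\pi_{bc}$ is $\sim h_z^2$, so the second term is $\lesssim[u]^2_{\omega_z}$ as well.
\end{proof}

\subsection{A regularity estimate that is uniform in $p$}

\begin{proposition}\label{prop:reg}
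Let $z$ be a vertex and $f\in\mathcal L_z$. Let $w\in\V^p_f$ satisfy $a(w,v)=0$ for all $v\in\V^p_{fz}$. Then, for every $\tau\in(0,1]$, there is $w^\sharp\in\V^p_{fz}$ with
\[
\|w^\sharp\|_a+\tau^{1/2}\|d_z^{1/2}\nabla(w-w^\sharp)\|_{\omega_z}\lesssim\tau^\delta[w]_{\omega_z}.
\]
\end{proposition}

\begin{proof}
\emph{1.~step:} Let $X_0$ and $X_1$ be the finite dimensional space $\V^p_{fz}$, equipped with the norms
\[
\|v\|_0:=\|d_z^{-1/2}v\|_{\omega_z},\qquad\|v\|_1^2:=\|v\|_0^2+\|d_z^{1/2}\nabla v\|_{\omega_z}^2 .
\]
We verify \eqref{eq:meyershyp} for $a$ with $m\sim M\sim1$. By Lemma~\ref{lem:inverse},
\[
|a(v,v')|\lesssim(\|v\|_1+\|v\|_a)\|v'\|_0 .
\]
The choice $v'=v$ shows $\|v\|_a\lesssim\|v\|_1$, and the upper bound follows.

A function $v\in\V^p_{fz}$ vanishes beyond the edge opposite $z$ in each triangle of $\omega_z$, and the distance to that edge is at most $d_z$. Hence $\|v\|_0\lesssim[v]_{\omega_z}$ by Lemma~\ref{lem:pointwise}(ii). Since $v\in\V^p_f$, Lemma~\ref{lem:smooth} provides $L_\tau v\in\V^p_{fz}$. Insert $v'=L_\tau v$ into \eqref{eq:K}, and use $\|v'\|_0\le\|v\|_0+\|v-v'\|_0$. This gives the lower bound
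\[
\|v\|_{1/2}\lesssim[v]_{\omega_z}\lesssim\|v\|_a .
\]
By Lemma~\ref{lem:meyers}, we also have $\|v\|_a\lesssim\|v\|_{1/2}$.

\emph{2.~step:} Apply Lemma~\ref{lem:smooth} to $w$. There is $\sigma\in[1/2,1]$ such that $v:=w-L_\sigma w\in\V^p_{fz}$ satisfies
\[
\|v\|_0+\|d_z^{1/2}\nabla L_\sigma w\|_{\omega_z}\lesssim[w]_{\omega_z}.
\]
In \eqref{eq:K}, choose $v':=L_\tau w-L_\sigma w\in\V^p_{fz}$, so that $v-v'=w-L_\tau w$. The last estimate and \eqref{eq:smooth} yield $\|v\|_a\lesssim\|v\|_{1/2}\lesssim[w]_{\omega_z}$. Consequently,
\[
[L_\sigma w]_{\omega_z}\le[w]_{\omega_z}+[v]_{\omega_z}\lesssim[w]_{\omega_z}.
\]

\emph{3.~step:} For every $v'\in\V^p_{fz}$, the orthogonality of $w$ and Lemma~\ref{lem:inverse} give
\[
|a(v,v')|=|a(L_\sigma w,v')|\le\|d_z^{1/2}\widetilde DL_\sigma w\|_{\omega_z}\|v'\|_0\lesssim[w]_{\omega_z}\|v'\|_0 .
\]
Split $v=v^\sharp+v^\flat$ by Lemma~\ref{lem:meyers}, and set $w^\sharp:=v^\sharp$. The claim follows from $w-w^\sharp=L_\sigma w+v^\flat$ and $\tau^{1/2}\le\tau^\delta$.
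\end{proof}

\section{$hp$-preconditioning by inclusion--exclusion}\label{sec:main}

\subsection{The alternating sum}

We define the self-adjoint operators
\[
Q^p:=\sum_{f\in\F}(-1)^{\dim f}P^p_f,\qquad
E^p:=P^p-Q^p=\sum_{f\in\F\cup\{\emptyset\}}(-1)^{\#f}P^p_f
\]
on $\HH$. They are uniformly bounded by \eqref{eq:overlap}. Our first theorem shows that the defect $E^p$ is concentrated on low degrees.

\begin{theorem}\label{thm:compact}
In the setting of Section~\ref{sec:model}, there are $C,\delta>0$, depending only on the data, such that
\[
\|E^p(I-P^q)\|=\|(I-P^q)E^p\|\le Cq^{-\delta}\qquad\text{for all }p,q\ge1 .
\]
\end{theorem}

\begin{proof}
The two operators are adjoint to each other. Let $u\in\HH$, $\phi:=E^pu$, and $\tau:=1/q$.

\emph{1.~step:} Fix a vertex $z$. The function $P^p_gu$ vanishes on $\omega_z$ unless $gz\in\F$. The sets $g\in\F\cup\{\emptyset\}$ with $gz\in\F$ form the disjoint pairs $\{f,fz\}$ with $f\in\mathcal L_z$, and the members of a pair carry opposite signs. Therefore
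\[
\phi=\sum_{f\in\mathcal L_z}(-1)^{\#f}w_{f,z}\quad\text{on }\omega_z,\qquad w_{f,z}:=(P^p_f-P^p_{fz})u .
\]
Each $w_{f,z}$ belongs to $\V^p_f$ and is orthogonal to $\V^p_{fz}$. Apply Proposition~\ref{prop:reg}, and put $\phi_z:=\sum_{f\in\mathcal L_z}(-1)^{\#f}w_{f,z}^\sharp\in\V^p_z$. Since $\#\mathcal L_z\lesssim1$, we get
\begin{align}\label{eq:localsplit}
\|\phi_z\|_a+\tau^{1/2}\|d_z^{1/2}\nabla(\phi-\phi_z)\|_{\omega_z}\lesssim\tau^\delta\eta_z,
\end{align}
where
\[
\eta_z^2:=[P^pu]^2_{\omega_z}+\sum_{g\in\F:\ gz\in\F}\|P^p_gu\|_a^2 .
\]
By \eqref{eq:Gsum} and \eqref{eq:overlap}, $\sum_z\eta_z^2\lesssim\|u\|_a^2$.

\emph{2.~step:} Let $\phi^\sharp:=\sum_z\lambda_z\phi_z\in\widetilde H^1(\Gamma)$. From \eqref{eq:overlap}, \eqref{eq:mult}, and \eqref{eq:localsplit} we obtain $\|\phi^\sharp\|_a\lesssim\tau^\delta\|u\|_a$. Since $\sum_z\lambda_z=1$,
\[
\nabla(\phi-\phi^\sharp)=\sum_z\lambda_z\nabla(\phi-\phi_z)-\sum_z\phi_z\nabla\lambda_z .
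\]
With $h\lambda_z^2\le d_z$, \eqref{eq:mult}, and \eqref{eq:localsplit}, this implies
\[
\|h^{1/2}\nabla(\phi-\phi^\sharp)\|_\Gamma^2\lesssim\sum_z\Big(\|d_z^{1/2}\nabla(\phi-\phi_z)\|^2_{\omega_z}+h_z^{-1}\|\phi_z\|^2_{\omega_z}\Big)\lesssim\tau^{2\delta-1}\|u\|_a^2 .
\]
Finally, \eqref{eq:globapprox} gives
\[
\|(I-P^q)\phi\|_a\lesssim\|\phi^\sharp\|_a+q^{-1/2}\|h^{1/2}\nabla(\phi-\phi^\sharp)\|_\Gamma\lesssim q^{-\delta}\|u\|_a.\qedhere
\]
\end{proof}

\subsection{An asymptotically exact preconditioner}

Let $A$ be the Galerkin matrix of $a$ in any basis of $\V^p$. For a subspace $\mathbb W\subseteq\V^p$ with embedding matrix $R^T$, set $A^{-1}[\mathbb W]:=R^T(RAR^T)^{-1}R$, and set $A^{-1}[\{0\}]:=0$. The matrix $A^{-1}[\mathbb W]A$ represents the orthogonal projection onto $\mathbb W$. Define $Z_{p,q}$ by \eqref{eq:Z}, with the sum taken over $\F$. Then $Z_{p,q}A$ represents the operator
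\begin{align}\label{eq:T}
T_{p,q}:=P^q+Q^p-Q^q=I-(E^p-E^q)\qquad\text{on }\V^p .
\end{align}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:model}, there are $C,\beta>0$, depending only on the data, such that for all $1\le q\le p$
\[
(1-Cq^{-\beta})\,A^{-1}\le Z_{p,q}\le(1+Cq^{-\beta})\,A^{-1}.
\]
In particular, for every $\varepsilon>0$ there is $q_\varepsilon$, depending only on $\varepsilon$ and the data, such that for all $p\ge q\ge q_\varepsilon$ the matrix $Z_{p,q}$ is symmetric positive definite and
\[
\kappa(Z_{p,q}A)\le1+\varepsilon .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:T}, it suffices to show that
\begin{align}\label{eq:cauchy}
\|E^p-E^q\|\lesssim q^{-\beta}\quad\text{on }\HH,\qquad\beta:=\delta^2/(2+\delta).
\end{align}
Let $1\le k\le q$ be an integer. Theorem~\ref{thm:compact}, applied to $E^p$ and to $E^q$, gives
\begin{align}\label{eq:high}
\|(E^p-E^q)(I-P^k)\|\lesssim k^{-\delta}.
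\end{align}
Now let $u\in\V^k$. Then $P^pu=P^qu=u$, so \eqref{eq:overlap} and \eqref{eq:patchconv} yield
\[
\|(E^p-E^q)u\|_a^2\lesssim\sum_{f\in\F}\|(P^p_f-P^q_f)u\|_a^2\lesssim q^{-2\delta}\|h^{1/2}\widetilde Du\|^2_\Gamma .
\]
Summing Lemma~\ref{lem:inverse} over all vertices shows $\|h^{1/2}\widetilde Du\|_\Gamma\lesssim\|h^{1/2}\nabla u\|_\Gamma+\|u\|_a$. Let $\overline u_K$ be the mean of $u$ over $K\in\T$. The polynomial inverse estimate \cite[Theorem~4.76]{schwab} and Jensen's inequality give
\[
h_K\|\nabla u\|_K^2\lesssim k^4h_K^{-1}\|u-\overline u_K\|_K^2\lesssim k^4[u]_K^2 .
\]
Hence $\|(E^p-E^q)P^k\|\lesssim k^2q^{-\delta}$. Together with \eqref{eq:high}, the choice $k:=\lceil q^{\delta/(2+\delta)}\rceil$ proves \eqref{eq:cauchy}.
\end{proof}

\begin{remark}
Let $Q^\infty$ be the alternating sum of the orthogonal projections onto the spaces $\widetilde H^{1/2}(\omega_f)$. By density, $E^p\to I-Q^\infty$ strongly, and by \eqref{eq:cauchy} the convergence is in norm. Each $E^p$ has finite rank, so $I-Q^\infty$ is compact. The patch problems thus turn the hypersingular equation on a polyhedron or screen into an equation of the second kind with a compact perturbation.
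\end{remark}

\begin{corollary}\label{cor:cg}
Let $p\ge q$, where $q$ is so large that $Cq^{-\beta}\le1/2$ in Theorem~\ref{thm:main}. Write the eigenvalues of $Z_{p,q}A$ as $1-\mu_j$ with $|\mu_1|\ge|\mu_2|\ge\dots$. Let $u^{(n)}$ be the iterates of the conjugate gradient method, preconditioned by $Z_{p,q}$, for the Galerkin solution $u_p\in\V^p$. Then, for $j,n\ge1$,
\[
|\mu_j|\le C'\Big(\frac{\#\T}j\Big)^{\delta/2},\qquad
\|u_p-u^{(n)}\|_a\le\Big(C'\Big(\frac{\#\T}n\Big)^{\delta/2}\Big)^{n}\|u_p-u^{(0)}\|_a,
\]
where $C'$ depends only on the data.
\end{corollary}

\begin{proof}
Estimate \eqref{eq:high} holds for every $k\ge1$, and $\dim\V^k\le3k^2\#\T$. By the min-max principle, $|\mu_j|\lesssim k^{-\delta}$ whenever $j>3k^2\#\T$. Together with $|\mu_j|\le1/2$, this gives the first estimate.

For the second we use the argument of \cite{winther}, and we may assume $n<\dim\V^p$. The polynomial $s\mapsto\prod_{j\le n}(1-s/(1-\mu_j))$ equals $1$ at $s=0$ and vanishes at the first $n$ eigenvalues. At the other eigenvalues its modulus is at most $\prod_{j\le n}4|\mu_j|$. The optimality of conjugate gradients and $n!\ge(n/\mathrm e)^n$ conclude the proof.
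\end{proof}

\subsection{Other weights}

Consider a method that weights the exact patch solvers by real numbers $c_f$. The next theorem allows any coarse correction on $\V^q$ that leaves the quadratic form unchanged on the orthogonal complement of $\V^q$. This covers $T_{p,q}$, symmetric hybrid corrections, and the two preconditioners of \cite{fmpr} that use exact patch solvers.

\begin{theorem}\label{thm:weights}
Fix $\T$, $q\ge1$, and real weights $(c_f)_{f\in\F}$, and put $s_f:=\sum_{\emptyset\ne g\subseteq f}c_g$. For each $p\ge q$, let $T_p$ be a self-adjoint positive definite operator on $\V^p$ with
\[
a(T_pu,u)=\sum_{g\in\F}c_g\|P^p_gu\|_a^2\qquad\text{for all }u\in\V^p\text{ orthogonal to }\V^q .
\]
Then, for every face $f$ that is not contained in $\partial\Gamma$,
\begin{align}\label{eq:sf}
\limsup_{p\to\infty}\lambda_{\min}(T_p)\le s_f\le\liminf_{p\to\infty}\lambda_{\max}(T_p).
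\end{align}
In particular:
\begin{enumerate}[(a)]
\item If all $c_f\ge0$ and some triangle has three vertices $z\notin\partial\Gamma$ with $c_z>0$, then $\liminf_{p\to\infty}\kappa(T_p)\ge3$.
\item If $\Gamma=\partial\Omega$ and $(c_f)$ is not a multiple of $((-1)^{\dim f})$, then $\liminf_{p\to\infty}\kappa(T_p)\ge\kappa_0>1$, where $\kappa_0$ depends only on the weights and not on $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, constants may depend on $\T$. Let $x_f$ be the barycenter of $f$, and let $\ell_p$ be the norm of the functional $v\mapsto v(x_f)$ on $\V^p$.

\emph{1.~step:} For $p\ge5$, let $n:=\lfloor(p-3)/2\rfloor$ and
\[
v(x):=\Big(1-\frac{|x-x_f|^2}{(\diam\Omega)^2}\Big)^n\prod_{z\in f}\lambda_z(x).
\]
Then $v\in\V^p$, because $f$ is not contained in $\partial\Gamma$, and $v(x_f)\ge1/27$. The bound $1-s\le\mathrm e^{-s}$ gives $\|v\|_\Gamma^2\lesssim1/n$ and $\|\nabla v\|_\Gamma^2\lesssim1$. By \eqref{eq:H1L2}, $\|v\|_a^2\lesssim n^{-1/2}$. Hence $\ell_p\gtrsim p^{1/4}$. Define $k_p\in\V^p$ by
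\[
a(k_p,v)=v(x_f)/\ell_p\qquad\forall v\in\V^p .
\]
Then $\|k_p\|_a=1$ and $\|P^qk_p\|_a=\ell_q/\ell_p\to0$.

\emph{2.~step:} If $g\not\subseteq f$, all functions in $\V^p_g$ vanish at $x_f$, so $P^p_gk_p=0$. We claim that $\|k_p-P^p_gk_p\|_a\to0$ if $g\subseteq f$. Since $P^p_\emptyset k_p=k_p$, it suffices to show that $w:=(P^p_g-P^p_{gz})k_p\to0$ whenever $g\subset f$ (possibly empty) and $z\in f\setminus g$.

Let $w^\sharp$ be given by Proposition~\ref{prop:reg}. Then $|w^\sharp(x_f)|\le\ell_p\|w^\sharp\|_a\lesssim\ell_p\tau^\delta\|w\|_a$. On a triangle $K$ containing $f$, the function $\lambda_z(w-w^\sharp)$ is a polynomial of degree at most $p+1$ whose $H^1(K)$-norm is $\lesssim\tau^{-1/2}\|w\|_a$. The maximum norm of such a polynomial is bounded by $C\sqrt{\log(p+2)}$ times its $H^1(K)$-norm \cite[Theorem~4.76]{schwab}. Since $\lambda_z(x_f)\ge1/3$, we obtain
\[
\|w\|_a^2=a(k_p,w)=\frac{w(x_f)}{\ell_p}\lesssim\Big(\tau^\delta+\tau^{-1/2}p^{-1/4}\sqrt{\log(p+2)}\Big)\|w\|_a .
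\]
The choice $\tau=p^{-1/4}$ proves the claim. Therefore the Rayleigh quotient of $T_p$ at $(I-P^q)k_p$ tends to $s_f$, which gives \eqref{eq:sf}.

\emph{3.~step:} For the triangle $K$ in (a), we have $s_K\ge3\min_{z\in K}s_z>0$, so (a) follows from \eqref{eq:sf}. In (b), \eqref{eq:sf} applies to all faces and shows $s_f\ge0$. M\"obius inversion gives $c_f=\sum_{\emptyset\ne g\subseteq f}(-1)^{\#f-\#g}s_g$. If all $s_f$ were equal to one number $s$, we would get $c_f=s(-1)^{\dim f}$, which is excluded. Hence we may take $\kappa_0:=\max_fs_f/\min_fs_f\in(1,\infty]$.
\end{proof}

\subsection{Realization}

\begin{remark}
In a hierarchical basis of vertex, edge, and cell functions, such as that of \cite{fmpr}, every local matrix in \eqref{eq:Z} is a principal submatrix of a vertex patch matrix. No new entries have to be assembled for the local problems. For valence six and large $p$, the vertex, edge, and element blocks have sizes of about $3p^2$, $p^2$, and $p^2/2$, and there are about three edges and two triangles per vertex. To leading order, the additional blocks raise the cost of the dense local factorizations by $12\%$ and the cost of applying them by $39\%$.
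\end{remark}

\begin{remark}
The coarse problem need not be solved exactly. Replacing $A^{-1}[\V^q]$ by a symmetric matrix that lies between $(1-\varepsilon)A^{-1}[\V^q]$ and $(1+\varepsilon)A^{-1}[\V^q]$ changes $Cq^{-\beta}$ in \eqref{eq:main} to $Cq^{-\beta}+\varepsilon$. Such a matrix results from $\mathcal O(\log(1/\varepsilon))$ damped Richardson steps on $\V^q$ with any uniform preconditioner, at a cost that does not depend on $p$.
\end{remark}

\begin{remark}
The cancellation in Theorem~\ref{thm:compact} relies on exact patch solvers, so our results do not cover the spectrally equivalent reference patch solvers of \cite{fmpr}. Positive definiteness of $Z_{p,q}$ is proved only for sufficiently large $q$. The proof gives no realistic value for $q_\varepsilon$, and we have not carried out numerical experiments. The best exponent in \eqref{eq:main} remains open.
\end{remark}

\begin{thebibliography}{99}

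\bibitem{affkmp}
M.~Aurada, M.~Feischl, T.~F\"uhrer, M.~Karkulik, J.~M. Melenk, D.~Praetorius, Local inverse estimates for non-local boundary integral operators, Math. Comp. 86 (2017) 2651--2686; arXiv:1504.04394.

\bibitem{bf}
P.~D. Brubeck, P.~E. Farrell, A scalable and robust vertex-star relaxation for high-order FEM, arXiv:2107.14758.

\bibitem{cs}
X.-C. Cai, M.~Sarkis, A restricted additive Schwarz preconditioner for general sparse linear systems, SIAM J. Sci. Comput. 21 (1999) 792--797.

\bibitem{fw}
R.~S. Falk, R.~Winther, The bubble transform: a new tool for analysis of finite element methods, Found. Comput. Math. 16 (2016) 297--328.

\bibitem{fmpr}
T.~F\"uhrer, J.~M. Melenk, D.~Praetorius, A.~Rieder, Optimal additive Schwarz methods for the $hp$-BEM: the hypersingular integral operator in 3D on locally refined meshes, Comput. Math. Appl. 70 (2015) 1583--1605; arXiv:1412.2024.

\bibitem{gsz}
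M.~Griebel, M.~Schneider, C.~Zenger, A combination technique for the solution of sparse grid problems, in: Iterative Methods in Linear Algebra, North-Holland, Amsterdam, 1992, pp. 263--281.

\bibitem{hgc}
M.~Hegland, J.~Garcke, V.~Challis, The combination technique and some generalisations, Linear Algebra Appl. 420 (2007) 249--275.

\bibitem{heuer}
N.~Heuer, Additive Schwarz methods for indefinite hypersingular integral equations in $\R^3$---the $p$-version, Appl. Anal. 72 (1999) 411--437.

\bibitem{hsf}
I.~Huismann, J.~Stiller, J.~Fr\"ohlich, Scaling to the stars -- a linearly scaling elliptic solver for $p$-multigrid, arXiv:1808.03595.

\bibitem{kmr1}
M.~Karkulik, J.~M. Melenk, A.~Rieder, Stable decompositions of $hp$-BEM spaces and an optimal Schwarz preconditioner for the hypersingular integral operator in 3D, ESAIM Math. Model. Numer. Anal. 54 (2020) 145--180; arXiv:1811.11097.

\bibitem{kmr2}
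M.~Karkulik, J.~M. Melenk, A.~Rieder, On interpolation spaces of piecewise polynomials on mixed meshes, arXiv:2306.16907.

\bibitem{lauritzen}
S.~L. Lauritzen, Graphical Models, Oxford University Press, 1996.

\bibitem{lz}
S.~Li, W.~Zheng, Owner-selected bubble transforms and coefficient-robust Schwarz preconditioners for variable-degree $hp$ finite elements, arXiv:2606.03141.

\bibitem{mclean}
W.~McLean, Strongly Elliptic Systems and Boundary Integral Equations, Cambridge University Press, 2000.

\bibitem{melenk}
J.~M. Melenk, $hp$-interpolation of nonsmooth functions and an application to $hp$-a posteriori error estimation, SIAM J. Numer. Anal. 43 (2005) 127--155.

\bibitem{meyers}
N.~G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, Ann. Scuola Norm. Sup. Pisa 17 (1963) 189--206.

\bibitem{munoz}
R.~Mu\~noz-Sola, Polynomial liftings on a tetrahedron and applications to the $h$-$p$ version of the finite element method in three dimensions, SIAM J. Numer. Anal. 34 (1997) 282--314.

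\bibitem{pavarino}
L.~F. Pavarino, Additive Schwarz methods for the $p$-version finite element method, Numer. Math. 66 (1994) 493--515.

\bibitem{smpz}
J.~Sch\"oberl, J.~M. Melenk, C.~Pechstein, S.~Zaglmayr, Additive Schwarz preconditioning for $p$-version triangular and tetrahedral finite elements, IMA J. Numer. Anal. 28 (2008) 1--24.

\bibitem{schwab}
C.~Schwab, $p$- and $hp$-Finite Element Methods, Oxford University Press, 1998.

\bibitem{sneiberg}
I.~Ya. \v{S}ne\u{\i}berg, Spectral properties of linear operators in interpolation families of Banach spaces, Mat. Issled. 9 (1974) 214--229.

\bibitem{sw}
O.~Steinbach, W.~L. Wendland, The construction of some efficient preconditioners in the boundary element method, Adv. Comput. Math. 9 (1998) 191--216.

\bibitem{sms}
A.~Strehlow, C.~Ma, R.~Scheichl, Fast-convergent two-level restricted additive Schwarz methods based on optimal local approximation spaces, preprint (2024).

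\bibitem{tartar}
L.~Tartar, An Introduction to Sobolev Spaces and Interpolation Spaces, Springer, Berlin, 2007.

\bibitem{verchota}
G.~Verchota, Layer potentials and regularity for the Dirichlet problem for Laplace's equation in Lipschitz domains, J. Funct. Anal. 59 (1984) 572--611.

\bibitem{winther}
R.~Winther, Some superlinear convergence results for the conjugate gradient method, SIAM J. Numer. Anal. 17 (1980) 14--17.

\end{thebibliography}

\end{document}
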